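\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\textbf{On the Limit Laws of Spiked Eigenvalues without Conditions on the Fourth Moment}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Diaconu proved a CLT for separated divergent spikes when the number of spikes grows a little slower than the sample size \(n\) and the standardized data are subgaussian with fourth moment bounded away from one. We remove both conditions on the distribution, together with the restrictions on the number and the growth of the spikes. For a separated supercritical eigenvalue and entries with a bounded moment of some order above two, the fluctuations are those of an i.i.d. sum plus an independent weighted sum of chi-squares. This holds under a tail condition that is necessary up to the value of a constant, and a regularity condition that is automatic for a divergent spike among \(o(n)\) spikes. All limit laws are infinitely divisible, and every nondegenerate centered infinitely divisible law occurs up to scale. We deduce a necessary and sufficient condition for asymptotic normality, chi-square limits for binary data, stable limits with their exact range of validity, and a self-normalized CLT that allows an infinite fourth moment.
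\end{abstract}

\tableofcontents

\section{Introduction}

Principal component analysis studies a covariance matrix \(\Sigma\in\R^{N\times N}\) through \(\mathbf S_n=\frac1n\mathbf X_n\mathbf X_n^T,\) where the columns \(\mathbf x_1,\dots,\mathbf x_n\) of \(\mathbf X_n\) are i.i.d. centered observations with covariance \(\Sigma.\) Inference on the \(\nu^{th}\) largest eigenvalue \(l_\nu\) of \(\Sigma\) requires the law of the corresponding eigenvalue \(\hat l_\nu\) of \(\mathbf S_n.\) For fixed \(N\) and Gaussian data, its limit was found by Anderson~\cite{anderson}. When \(N/n\to\gamma>0,\) the usual setting is Johnstone's spiked model~\cite{johnstone}, in which \(M\) eigenvalues exceed one and the others equal one. A fixed spike \(l>1+\sqrt\gamma\) produces an outlier near \(l+\gamma l/(l-1)\) (Baik et al.~\cite{bbp}, Baik and Silverstein~\cite{bs}). If the spike is simple, the outlier has normal fluctuations of order \(n^{-1/2}\) (Paul~\cite{paul}, Bai and Yao~\cite{baiyao}). Jiang and Bai~\cite{jiangbai} and Zhang et al.~\cite{zhang} treat more general covariances with \(M\) fixed.

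Later work lets the spikes, and their number, grow. Wang and Fan~\cite{wangfan} consider finitely many divergent spikes, and Cai et al.~\cite{cai} allow \(M=o(n^{1/6}).\) The CLT of Hu et al.~\cite{hu} includes bounded spikes, with \(M=o(n^{1/3})\) for Gaussian data and \(M=o(n^{1/5})\) under four moments. Related dimension-free expansions are due to Jirak and Wahl~\cite{jw}, under a relative rank condition, and to Dinh et al.~\cite{dinh}, for a leading block of bounded size and eight moments. Our starting point is the main theorem of Diaconu~\cite{diaconu}. It states that \(\hat l_\nu/l_\nu,\) suitably centered, is asymptotically normal with variance \((\E z_{11}^4-1)/n\) if \(N\asymp n,\) the spike \(l_\nu\) is separated, the standardized principal components \(z_{ki}\) are i.i.d. and subgaussian, and
\begin{equation}\label{old}
l_\nu\to\infty,\qquad \frac{l_\nu}{M/\sqrt n}\to\infty,\qquad \frac{\sqrt{\log n}}{\log(n/M)}\to0,\qquad \E z_{11}^4\ge1+\delta_0.
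\end{equation}

This variance can fail in two ways: it vanishes for \(\pm1\) entries, and it is infinite for heavy tails. In the first case, a bounded spike still has normal fluctuations of order \(n^{-1/2},\) produced by the bulk~\cite{baiyao}, but for a divergent spike the results above identify neither the scale nor the limit. In the second case, the top eigenvalues of the unspiked model are governed by the largest entries (Auffinger et al.~\cite{abp}, Heiny and Mikosch~\cite{hm}), and stable limits appear in fixed dimension (Jan{\ss}en et al.~\cite{janssen}). Finite rank perturbations of heavy-tailed Wigner matrices are studied in~\cite{diaconu2}.

In this paper, we prove one limit theorem that covers both cases and everything between them. It needs none of the four conditions in (\ref{old}), and subgaussianity is replaced by a moment of order above two and an essentially necessary tail condition. It allows us to decide exactly when \(\hat l_\nu\) is asymptotically normal, and to identify the limit when it is not. We keep from~\cite{diaconu} the independence of the principal components, the separation, and \(N=O(n).\) Several of the works above allow other mixing matrices, smaller gaps or \(N/n\to\infty,\) which we do not treat.

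\subsection{Model and Eigenvalue Representation}

Fix \(r\in(1,2],\) \(K,\gamma\in(0,\infty)\) and \(\epsilon_0\in(0,1).\) Everything else, including the index \(\nu\) and the law of the entries, may depend on \(n.\) Assume

\medskip\noindent
\(A1.\) \(\Sigma_n=\mathbf U_n\diag(l_1,\dots,l_N)\mathbf U_n^T\) is deterministic, with \(l_1\ge\dots\ge l_N>0\) and \(\mathbf U_n\) orthogonal;

\noindent
\(A2.\) \(\mathbf X_n=\mathbf U_n\diag(\sqrt{l_1},\dots,\sqrt{l_N})\mathbf Z_n,\) where \(\mathbf Z_n=(z_{ki})\in\R^{N\times n}\) has i.i.d. entries with \(\E z_{11}=0,\) \(\E z_{11}^2=1\) and \(\E|z_{11}|^{2r}\le K;\)

\noindent
\(A3.\) \(2\le N\le\gamma n;\)

\noindent
\(A4.\) \(l_\nu\) is simple, and the numbers \(a_k=\frac{l_k}{l_\nu-l_k},\) \(k\ne\nu,\) satisfy
\[\max_{k\ne\nu}|a_k|\le\frac1{\epsilon_0},\qquad \rho:=\frac1n\sum_{k\ne\nu}a_k^2\le1-\epsilon_0.\]

The first part of \(A4\) is separation. The second is supercriticality: for a single spike over a unit bulk, \(\rho<1\) means \(l_1>1+\sqrt{(N-1)/n}.\) No division of the spectrum into spikes and bulk is needed. A separated divergent spike among \(M=o(n)\) spikes over a unit bulk has \(\rho\to0,\) so the setting of~\cite{diaconu} is included.

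Let \(z_k\in\R^n\) be the \(k^{th}\) row of \(\mathbf Z_n,\) written as a column. Put \(\xi=z_{11}^2,\) \(\zeta_i=z_{\nu i}^2-1,\) and
\[\theta=1+\frac1n\sum_{k\ne\nu}a_k,\qquad s=\E\Big|\sum_{i\le n}\zeta_i\Big|,\qquad \|a\|=\sqrt{n\rho},\qquad \tau=s+\|a\|.\]
The ratio \(\hat l_\nu/l_\nu\) will have center \(\theta\) and scale \(\tau/n,\) which tends to zero by Lemma~\ref{scale}. Note that \(\sum|a_k|\le n\sqrt{\gamma\rho}.\) Also \(\theta\ge1-\rho,\) because every negative \(a_k\) is below \(-1.\) The letters \(c,C\) denote positive constants independent of \(n.\) The operator, Frobenius and nuclear norms are \(\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*.\)

In the rest of this subsection and in all proofs, we rotate and rescale so that \(\mathbf U_n=I\) and \(l_\nu=1.\) Let \(v_k=z_k/\sqrt n,\) and for \(\J\subset\{1,\dots,N\}\setminus\{\nu\}\) set
\[B_\J=\sum_{k\in\J}l_kv_kv_k^T,\qquad\theta_\J=1+\frac1n\sum_{k\in\J}a_k,\qquad\rho_\J=\frac1n\sum_{k\in\J}a_k^2.\]
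The subscript is omitted when \(\J\) contains all \(k\ne\nu.\) The matrices \(\mathbf S_n\) and \(B+v_\nu v_\nu^T\) have the same nonzero eigenvalues, and
\begin{equation}\label{secular}
\det(\lambda I-B-v_\nu v_\nu^T)=\det(\lambda I-B)\,(1-h(\lambda)),\qquad h(\lambda)=v_\nu^T(\lambda I-B)^{-1}v_\nu.
\end{equation}
As the \(l_k\) may be arbitrarily large, we also use a matrix with bounded coefficients. Put \(y_{ki}=\sqrt{|a_k|/n}\,z_{ki},\) \(Y_\J=(y_{ki})_{k\in\J,i\le n},\) and
\[H_\J=\begin{pmatrix}\theta_\J I&Y_\J^T\\Y_\J&D_\J\end{pmatrix},\qquad D_\J=\diag\Big(\frac{|a_k|}{l_k}\Big)_{k\in\J}=\diag(|a_k|+\sgn a_k)_{k\in\J}.\]
The block \(D_\J\) is positive definite, with Schur complement \(\theta_\J I-B_\J.\) Hence \(H_\J\) and \(\theta_\J I-B_\J\) have equally many negative eigenvalues, and \((\theta_\J I-B_\J)^{-1}\) is the upper left block of \(H_\J^{-1}.\)

\section{Discussion of Results}

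We first ask when the empirical eigenvalue created by \(l_\nu\) has rank \(\nu.\) One very large entry in a row \(k>\nu\) can create an eigenvalue that overtakes it. The expected number of such entries is measured by
\[\Pi_n(t)=n\sum_{k>\nu}\P(l_k\xi>tnl_\nu),\]
and our tail condition is
\begin{equation}\label{T}\tag{T}
\lim_{n\to\infty}\Pi_n(t)=0\quad\text{for every }t>0.
\end{equation}
The rows \(k<\nu\) do not enter it. The next two results show that (\ref{T}) isolates \(\theta\) from the spectrum of \(B,\) and that it is necessary up to the value of \(t.\)

\begin{prop}\label{p1}
Suppose \(A1\)--\(A4\) and (\ref{T}) hold. There is \(c>0\) such that, with probability tending to one, \(B\) has \(\nu-1\) eigenvalues above \(\theta+c\) and all its other eigenvalues are below \(\theta-c.\)
\end{prop}

\begin{prop}\label{p2}
Suppose \(A1\)--\(A4\) hold. There are \(c,L>0,\) depending only on \(r,K,\gamma,\epsilon_0,\) such that
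\[\P\Big(\frac{\hat l_\nu}{l_\nu}>\theta+c\Big)\ge\frac12\big(1-e^{-\Pi_n(L)}\big)-o(1).\]
In particular, \(\hat l_\nu/l_\nu-\theta\xrightarrow{p}0\) forces \(\Pi_n(L)\to0.\)
\end{prop}

To keep the explicit centering \(\theta\) accurate at the scale \(\tau/n,\) we also use the condition
\begin{equation}\label{U}\tag{U}
\sqrt\rho\cdot n\,\E[\xi;\xi>tn]=o(\tau)\quad\text{for every }t>0.
\end{equation}
By Lemma~\ref{scale}, \(n\E[\xi;\xi>tn]=O(\tau)\) always. So \emph{(\ref{U}) is automatic when \(\rho\to0.\)} It is also automatic in each case of Theorem~\ref{t3} below. Our main result is the following.

\begin{theorem}\label{t1}
Suppose \(A1\)--\(A4,\) (\ref{T}) and (\ref{U}) hold. Let \(g_k\) be i.i.d. standard normal variables independent of \(\mathbf Z_n,\) and
\begin{equation}\label{W}
W_n=(1-\rho)\sum_{i\le n}(z_{\nu i}^2-1)+\sqrt{1-\rho}\sum_{k\ne\nu}\frac{l_k}{l_\nu-l_k}(g_k^2-1).
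\end{equation}
Then for every bounded Lipschitz function \(f,\) as \(n\to\infty,\)
\[\E f\Big(\frac n\tau\Big(\frac{\hat l_\nu}{l_\nu}-\theta\Big)\Big)-\E f\Big(\frac{W_n}{\tau}\Big)\to0.\]
\end{theorem}

The two sums in (\ref{W}) have sizes \(s\) and \(\|a\|,\) and \(\E|W_n|\le2\tau.\) In~\cite{diaconu}, \(s\asymp\sqrt n\) and \(\|a\|=o(\sqrt n),\) so only the first sum is seen. Here either may dominate, and \(\tau\) may even tend to zero at any speed. The second theorem describes the resulting limits. In it, point masses count as normal laws.

\begin{theorem}\label{t2}
Under the assumptions of Theorem~\ref{t1}, the sequence \(\frac n\tau(\hat l_\nu/l_\nu-\theta)\) is tight and its subsequential limits are infinitely divisible. They are all normal if and only if
\[\frac1\tau\max_{k\ne\nu}|a_k|\to0\qquad\text{and}\qquad n\,\P(|\xi-1|>t\tau)\to0\quad\text{for every }t>0.\]
Conversely, if \(X\) is nondegenerate, infinitely divisible and has mean zero, then \(X/\E|X|\) occurs as the limit for a model with one spike and uniformly bounded entries.
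\end{theorem}

\subsection{Oracle and Statistical Limit Theorems}

We now make the scale explicit in three cases.

\begin{theorem}\label{t3}
Suppose \(A1\)--\(A4\) hold.

\((a)\) If the variables \(z_{11}^4\) are uniformly integrable in \(n\) and \(\E z_{11}^4\ge1+\delta_0\) for some \(\delta_0>0,\) then
\[\sqrt{\frac n{(1-\rho)^2(\E z_{11}^4-1)+2\rho(1-\rho)}}\,\Big(\frac{\hat l_\nu}{l_\nu}-\theta\Big)\Rightarrow N(0,1).\]

\((b)\) If \(z_{11}=\pm1,\) then for every bounded Lipschitz \(f,\)
\[\E f\Big(\frac n{\|a\|\sqrt{1-\rho}}\Big(\frac{\hat l_\nu}{l_\nu}-\theta\Big)\Big)-\E f\Big(\sum_{k\ne\nu}\frac{a_k}{\|a\|}(g_k^2-1)\Big)\to0.\]

\((c)\) Suppose the law of \(z_{11}\) does not depend on \(n,\) \(\E z_{11}^4=\infty,\) and \(b_n^{-1}\sum_{i\le n}\zeta_i\Rightarrow\mathcal S_\alpha\) for some \(b_n>0\) and a nondegenerate stable law of index \(\alpha\in(1,2].\) Then (\ref{T}) implies
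\[\frac n{(1-\rho)b_n}\Big(\frac{\hat l_\nu}{l_\nu}-\theta\Big)\Rightarrow\mathcal S_\alpha.\]
For \(\alpha<2,\) this convergence holds if and only if (\ref{T}) does.
\end{theorem}

For \(M\) spikes over a unit bulk,
\[\theta=1+\frac{N-M}{n(l_\nu-1)}+\frac1n\sum_{k\le M,\,k\ne\nu}\frac{l_k}{l_\nu-l_k}.\]
Thus \((a)\) contains the oracle CLT of~\cite{diaconu}, with the last sum in place of the polynomial root used there. It also gives the version with a random trace in the centering, since~\cite{diaconu} shows that the two centerings differ by \(o_p(n^{-1/2})\) under the hypotheses of that paper. For finitely many bounded spikes, the variance in \((a)\) is the known one~\cite{baiyao}.

To illustrate \((b),\) take two divergent spikes \(l_1=2l_2\) over a unit bulk. If \(N/l_1^2\to\sigma^2\in[0,\infty),\) then
\[n(\hat l_1/l_1-\theta)\Rightarrow g_1^2-1+\sqrt2\,\sigma g_2.\]
If \(N/l_1^2\to\infty,\) the limit is normal, at the scale \(\sqrt N/(nl_1).\) To illustrate \((c),\) let \(\P(|z_{11}|>x)\sim cx^{-2\alpha}\) with \(1<\alpha<2.\) Then \(b_n\asymp n^{1/\alpha},\) and the stable limit holds exactly when
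\[\sum_{k>\nu}(l_k/l_\nu)^\alpha=o(n^{\alpha-1}).\]

Recall that a nonconstant \(\xi\) is in the domain of attraction of the normal law if and only if
\begin{equation}\label{dan}
\lim_{x\to\infty}\frac{x^2\,\P(\xi>x)}{\E[\xi^2;\xi\le x]}=0.
\end{equation}
In this whole class the centering and the scale can be read off the data. Let \(p_\nu\) be a unit eigenvector of \(\mathbf S_n\) for \(\hat l_\nu,\) put \(\hat l_j=0\) for \(j>N,\) and define
\[\hat m=\frac1n\sum_{j\le n,\,j\ne\nu}\frac1{\hat l_\nu-\hat l_j},\qquad\hat z_i=\frac{p_\nu^T\mathbf x_i}{\sqrt{\hat l_\nu}}.\]
The estimator \(1/\hat m\) of \(l_\nu\) is of the type studied by Bai and Ding~\cite{baiding} and in~\cite{hu}.

\begin{theorem}\label{t4}
Suppose \(A1\)--\(A4\) and (\ref{T}) hold, \(\rho\to0,\) the law of \(z_{11}\) does not depend on \(n,\) and \(\xi\) is nonconstant and satisfies (\ref{dan}). Then
\[\frac{n(1-l_\nu\hat m)}{\sqrt{\sum_{i\le n}(\hat z_i^2-1)^2}}\Rightarrow N(0,1).\]
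\end{theorem}

This gives confidence intervals for \(l_\nu\) that use neither \(M\) nor \(\E z_{11}^4.\) The statistical CLT in~\cite{diaconu} involves both and assumes \(M=o(n^{2/3}).\)

\subsection{A Criterion for Asymptotic Normality}

The last theorem shows that no other choice of centering or scale enlarges the range of the CLT.

\begin{theorem}\label{t5}
Suppose \(A1\)--\(A4\) and (\ref{T}) hold, and the law of \(z_{11}\) does not depend on \(n.\) There exist deterministic \(\mu_n\) and \(\sigma_n>0\) with \((\hat l_\nu-\mu_n)/\sigma_n\Rightarrow N(0,1)\) if and only if

\((i)\) \(\xi\) is nonconstant and satisfies (\ref{dan}), or

\((ii)\) \(\xi=1\) almost surely and \(\max_{k\ne\nu}|a_k|/\|a\|\to0.\)
\end{theorem}

\section{Core Ideas Behind the Proofs}

This section is an informal guide. By (\ref{secular}), we must understand a quadratic form in \((\theta I-B)^{-1},\) up to an error small relative to \(\tau.\)

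We first need this resolvent to be bounded. For truncated entries, the theorem of Brailovskaya and van Handel~\cite{bvh}, which builds on~\cite{bbvh}, compares \(H\) with a free model. We invert that model by a Fock space factorization in the manner of Lehner~\cite{lehner}. Moderately large entries form a sparse matrix of small norm, as in~\cite{abp}. The rows \(k<\nu\) may also contain very large entries. Deleting those rows locates all positive eigenvalues of \(H,\) and deleting the affected columns locates all negative ones.

Next we add the rows one at a time, and move the spectral parameter by \(a_k/n\) when row \(k\) arrives. The resolvent \(G\) then changes by about
\[a_k\,G\Big(v_kv_k^T-\frac1nI\Big)G,\]
which is a martingale increment. Shifting the spectral parameter along rank one updates comes from the barrier method~\cite{bss,sv,ct}, and is a discrete form of the method of characteristics (see~\cite{sw}). Its advantage here is that every error carries a factor \(a_k.\) Tested against \(z_\nu,\) the increment is close in law to a deterministic multiple of \(a_k(g_k^2-1),\) even conditionally on \(z_\nu.\) This explains the second sum in (\ref{W}) and its independence from the first.

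Section~\ref{s4} proves the propositions, Section~\ref{s5} proves Theorems~\ref{t1} and~\ref{t2}, and Section~\ref{s6} proves Theorems~\ref{t3}--\ref{t5}. Section~\ref{s7} contains two elementary lemmas, and the appendix states the inequalities we quote. All arguments apply equally along subsequences of \(n.\)

\section{Eigenvalue Separation}\label{s4}

Let \(\epsilon\) be the constant of Lemma~\ref{gap} below. For \(k\ne\nu,\) call the entry \(z_{ki}\) \textit{heavy} if \(y_{ki}^2>\epsilon.\) The \textit{light law} of row \(k\) is the law of \(z_{k1}\) conditioned on not being heavy. Let \(\I\) and \(\mathcal C\) be the sets of rows and of columns that contain a heavy entry. Given \(\I,\) the entries of the rows \(k\notin\I\cup\{\nu\}\) are independent with light laws. Given \(\mathcal C,\) the same holds for the \(z_{ki}\) with \(k\ne\nu,\) \(i\notin\mathcal C.\)

Errors will be measured by
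\[\Lambda=\rho+\sum_{k\ne\nu}\E\min\Big(|a_k|\xi,\frac{a_k^2\xi^2}n\Big).\]
Lemmas~\ref{scale} and~\ref{light} give
\begin{equation}\label{small}
|\I|+|\mathcal C|=O_p(\Lambda),\qquad\Lambda=o(\min(\tau^2,n)),\qquad\text{and }\Lambda=o(\tau)\text{ under (\ref{U})}.
\end{equation}

\subsection{Light Entries: A Gap Lemma}

\begin{lemma}\label{gap}
There are \(\epsilon,c_0\in(0,\frac12)\) and \(C,\) depending only on \(r,K,\gamma,\epsilon_0,\) such that the following holds for large \(n.\) Let \(\J\) be deterministic, let \(Y'\) be \(Y_\J\) with a deterministic set of at most \(\epsilon n\) columns deleted, and let \(H'\) be the corresponding principal submatrix of \(H_\J.\) Suppose the \(z_{ki}\) appearing in \(Y'\) are independent with light laws. Then, with probability at least \(1-n^{-2},\) we have \(\|Y'\|\le C,\) and \(H'\) has no eigenvalue in \([-c_0,c_0]\) and exactly \(|\{k\in\J:k<\nu\}|\) negative eigenvalues.
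\end{lemma}

\textit{Proof:} We choose \(\epsilon\) last, and the constants below do not depend on it. Let \(n'\) be the number of remaining columns, and \(e_i,f_k\) the coordinate vectors of the two blocks. Put
\[J=I_{n'}\oplus\diag(\sgn a_k),\qquad A_{ki}=\sqrt{|a_k|/n}\,(e_if_k^T+f_ke_i^T),\qquad\Phi(X)=\sum_{k,i}A_{ki}XA_{ki}.\]
For diagonal \(X=X'\oplus X'',\)
\[\Phi(X)=\Big(\frac1n\sum_{k\in\J}|a_k|X''_{kk}\Big)I_{n'}\oplus\frac{\tr X'}n\diag(|a_k|).\]
Hence \(\|\Phi(I)\|,\|\Phi^2(I)\|\le C,\) and \(\Phi^{j+2}(I)=\frac{n'}n\rho_\J\Phi^j(I)\) for \(j\ge1.\)

\textit{The free model.} Let \(\ell_{ki}\) be free creation operators (see the appendix) and \(\mathcal L=\sum A_{ki}\otimes\ell_{ki}.\) Identifying \(X\) with \(X\otimes1,\) we have \(\mathcal L^*X\mathcal L=\Phi(X).\) For \(u\in[0,1],\) therefore,
\[X_u^{\rm free}:=J+u^2\Phi(J)+u(\mathcal L+\mathcal L^*)=(1+uJ\mathcal L)^*J(1+uJ\mathcal L).\]
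Since \(JXJ=X\) for diagonal \(X,\) we get \(\|(J\mathcal L)^j\|^2=\|\Phi^j(I)\|\le C(1-\epsilon_0)^{j/2}.\) The Neumann series for \((1+uJ\mathcal L)^{-1}\) thus has bounded norm. So for some constant \(c_0\in(0,\frac12),\) the spectrum of \(X_u^{\rm free}\) lies in \([-C,C]\setminus[-4c_0,4c_0].\)

\textit{Truncated entries.} Let \(\beta=\frac{r+1}{4r}<\frac12.\) Let \(z^\circ_{ki}\) be \(z_{ki}\mathbf 1_{|z_{ki}|\le n^\beta},\) centered and scaled to variance one, and define \(Y^\circ\) from these variables as \(Y'\) is defined from the \(z_{ki}.\) Put
\[X_u=J+u^2\Phi(J)+u\sum z^\circ_{ki}A_{ki}.\]
Apply (\ref{BH}) for \(u=0,\frac1n,\dots,1,\) with \(t=\log^2n,\) \(\sigma\le C,\) \(v\le Cn^{-1/2}\) and \(b\le Cn^{\beta-1/2}.\) With probability at least \(1-n^{-3},\) the spectrum of each of these \(X_u\) is within \(o(1)\) of that of \(X_u^{\rm free}.\) On this event \(\|Y^\circ\|\le C,\) so \(u\mapsto X_u\) is \(C\)-Lipschitz, and no \(X_u\) with \(u\in[0,1]\) has an eigenvalue in \([-3c_0,3c_0].\) By continuity, \(X_1\) has as many negative eigenvalues as \(X_0=J.\)

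\textit{Removing the truncation.} The formula for \(\Phi(J)\) gives \(\|H'-X_1\|\le C\epsilon+\|Y'-Y^\circ\|.\) We have \(\P(|z_{ki}|>n^\beta)\le Cn^{-(r+1)/2}.\) So for a large enough constant \(d=d(r),\) the probability that some row or column contains more than \(d\) such entries is at most \((n+N)(Cn^{-(r-1)/2})^{d+1}\le n^{-3}.\) Outside this event they contribute at most \(d\sqrt\epsilon\) to the norm, by Schur's test. The truncated variables have variance \(1+o(1)\) and mean \(O(n^{-\beta(2r-1)})=o(n^{-1/2}),\) uniformly in \(k.\) Since \(\|Y^\circ\|\le C\) and \(\sum|a_k|\le Cn,\) standardizing them changes the matrix by \(o(1)\) in norm. Thus \(\|H'-X_1\|\le C\epsilon+d\sqrt\epsilon+o(1),\) which is below \(2c_0\) for a small constant \(\epsilon.\) Weyl's inequality finishes the proof. \hfill\(\square\)

\subsection{Proof of Proposition~\ref{p1}}

For \(k>\nu\) we have \(l_k\le a_k=l_k(1+a_k)\le Cl_k.\) So by (\ref{T}), with probability tending to one, \(\I\) contains no index \(k>\nu.\) Condition on \(\I\) and apply Lemma~\ref{gap} to the set \(\J\) of the other rows \(k\ne\nu,\) keeping all columns. With probability tending to one, \(H_\J\) has \(n+N-\nu\) eigenvalues above \(c_0.\) It differs from a principal submatrix of \(H\) by \(|\theta-\theta_\J|\le C|\I|/n=o_p(1)\) in norm. By Cauchy interlacing, \(H\) has at least \(n+N-\nu\) eigenvalues above \(c_0/2.\)

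Now condition on \(\mathcal C\) instead, and apply the lemma to all rows and the columns outside \(\mathcal C.\) By (\ref{small}) and interlacing, with probability tending to one, \(H\) has at least \(\nu-1\) eigenvalues below \(-c_0.\)

These two counts exhaust the \(n+N-1\) eigenvalues of \(H.\) Hence \(\|(\theta I-B)^{-1}\|\le\|H^{-1}\|\le2/c_0,\) and \(\theta I-B\) has exactly \(\nu-1\) negative eigenvalues.

\subsection{Proof of Proposition~\ref{p2}}

Let \(L>1.\) With probability at least \(1-e^{-\Pi_n(L)},\) some pair \((k,i)\) with \(k>\nu\) has \(y_{ki}^2>L.\) Take the first such pair in a fixed order. Conditioning on its position does not increase the second moment of any other entry. By Markov's inequality, \(\sum_{j\ne k,\nu}y_{ji}^2\le2\sqrt\gamma\) with conditional probability at least \(\frac12.\)

By a union bound given \(\mathcal C,\) with probability \(1-o(1)\) the conclusion of Lemma~\ref{gap} holds for the columns outside \(\mathcal C\) and simultaneously for all sets \(\J\) missing at most one row. Work on the intersection of these events. There is then a subspace \(\mathcal V\) of dimension \(\nu-1,\) orthogonal to \(f_k\) and to all \(e_j\) with \(j\in\mathcal C,\) on which \(x^THx\le-\frac{c_0}2\|x\|^2.\)

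The unit vector \(w=(e_i-\sgn(y_{ki})f_k)/\sqrt2\) is orthogonal to \(\mathcal V,\) and \(w^THw\le C-\sqrt L.\) For \(x\in\mathcal V,\) the product \(x^THw\) involves only column \(i\) without \(y_{ki},\) and row \(k\) outside \(\mathcal C.\) Both have bounded norm, so \(|x^THw|\le C\|x\|.\) If \(L\) is a large enough constant, it follows that \(x^THx\le-\frac{c_0}4\|x\|^2\) on the span of \(\mathcal V\) and \(w.\)

Hence \(H\) still has at least \(\nu\) negative eigenvalues after \(\frac{c_0}8I\) is added to its upper left block. By the Schur complement, \(B\) has at least \(\nu\) eigenvalues above \(\theta+c_0/8,\) and so does \(B+v_\nu v_\nu^T.\)

\section{Primary Limit Theorem for Eigenvalues}\label{s5}

Subsection~\ref{s51} reduces Theorem~\ref{t1} to three estimates for rows with light laws. The next three subsections prove them, and the last one proves Theorem~\ref{t2}. We write \(z=z_\nu\) and \(\psi(x)=\E e^{\mathrm ix(g_1^2-1)}.\) Since \(|\psi'(x)|\le2|x|,\)
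\begin{equation}\label{psi}
|\psi(x)-\psi(y)|\le|x^2-y^2|\qquad\text{whenever }xy\ge0.
\end{equation}

\subsection{Proof of Theorem~\ref{t1}: Reduction to Three Estimates}\label{s51}

Let \(\J\) be deterministic, and suppose its rows have independent entries with light laws, independent of \(z.\) By Lemma~\ref{gap}, \(G=(\theta_\J I-B_\J)^{-1}\) exists and has bounded norm with probability tending to one. We set \(G=I\) if it does not exist. Put \(Q=\sum_{i\ne j}G_{ij}z_{\nu i}z_{\nu j}.\) We will show that
\begin{gather}
\tr(G-I)=O_p(\Lambda+\sqrt\Lambda),\label{e1}\\
\sum_i(G_{ii}-1)^2=o_p(n),\qquad\frac1n\tr G^2=\frac1{1-\rho_\J}+o_p(1),\label{e2}\\
\E[e^{\mathrm itQ/\tau}\,|\,z]=\prod_{k\in\J}\psi\Big(\frac{ta_k}{\tau\sqrt{1-\rho_\J}}\Big)+o_p(1)\quad\text{for bounded }t=t_n.\label{e3}
\end{gather}
These hold for every sequence of sets \(\J,\) hence uniformly in \(\J.\) By conditioning on \(\I,\) they hold in the original model for \(\J=\{k\ne\nu:k\notin\I\}.\) We have \(|\theta-\theta_\J|+|\rho-\rho_\J|\le C|\I|/n,\) and \(\E\sum_{k\in\I}a_k^2=o(\|a\|^2)\) by Lemma~\ref{light}. Using (\ref{psi}), we may therefore replace \(\rho_\J\) by \(\rho\) and extend the product in (\ref{e3}) to all \(k\ne\nu.\)

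Let \(R=(\theta I-B)^{-1},\) which has bounded norm with probability tending to one by Proposition~\ref{p1}. In the identity
\[R-G=R(B-B_\J)G+(\theta_\J-\theta)RG,\]
the first term on the right has rank at most \(|\I|.\) Its norm is bounded because the other terms are. Hence \(\|R-G\|_*=O_p(\Lambda)=o_p(\tau),\) and
\begin{equation}\label{R}
\tr R=n+o_p(\tau),\qquad\frac1n\tr R^2=\frac1{1-\rho}+o_p(1).
\end{equation}

Both \(R\) and \(G\) are independent of \(z.\) For a deterministic symmetric matrix \(A,\)
\begin{equation}\label{forms}
\E|z^TAz|\le\|A\|_*,\qquad\E\Big|\sum_iA_{ii}\zeta_i\Big|\le\frac{Cs}{\sqrt n}\Big(\sum_iA_{ii}^2\Big)^{1/2},\qquad\E\Big(\sum_{i\ne j}A_{ij}z_{\nu i}z_{\nu j}\Big)^2\le2\|A\|_F^2,
\end{equation}
the middle bound being Lemma~\ref{scale}\((b).\) Together with (\ref{small}), (\ref{e1}) and (\ref{e2}), this gives
\[n(h(\theta)-1)=\sum_i\zeta_i+Q+\tr(G-I)+\sum_i(G_{ii}-1)\zeta_i+z^T(R-G)z=\sum_i\zeta_i+Q+o_p(\tau).\]
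The sum \(\sum\zeta_i\) is a function of \(z.\) So by (\ref{e3}), the characteristic functions of \((1-\rho)(\sum\zeta_i+Q)/\tau\) and \(W_n/\tau\) differ by \(o(1)\) at every point. The second sequence is tight. By Lévy's continuity theorem so is the first, and the two have the same limit along any subsequence on which the second converges.

It remains to solve \(h(\lambda)=1.\) Applying (\ref{forms}) to \(R^2,\) and using (\ref{R}) and \(s=o(n),\) we get
\[-h'(\theta)=\frac1nz^TR^2z=\frac1{1-\rho}+o_p(1).\]
By Proposition~\ref{p1}, \(h''=O_p(1)\) uniformly on an interval of fixed length around \(\theta.\) Since \(h(\theta)-1=O_p(\tau/n)=o_p(1),\) with probability tending to one there is a root \(\lambda\) with
\[n(\lambda-\theta)=(1-\rho)\Big(\sum_i\zeta_i+Q\Big)+o_p(\tau).\]
By (\ref{secular}), \(\lambda\) is an eigenvalue of \(B+v_\nu v_\nu^T.\) It is not an eigenvalue of \(B,\) and exactly \(\nu-1\) eigenvalues of \(B\) exceed it. Interlacing gives \(\lambda=\hat l_\nu,\) which proves the theorem.

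\subsection{Stage I: The Recursion and Its Trace}

Relabel \(\J\) as \(\{1,\dots,m\},\) keeping the symbol \(\nu\) for the distinguished row. Let \(H_k,\rho_k,G_k\) correspond to \(\{1,\dots,k\},\) so \(G_0=I\) and \(G_m=G.\) Let \(\E_k\) denote expectation over row \(k\) alone. Let \(\mathcal E_k\) be the event that \(\|H_j^{-1}\|\le1/c_0\) for all \(j\le k.\) Lemma~\ref{gap} gives \(\P(\mathcal E_m)\ge1-\gamma/n.\) With \(a_{m+1}=0,\) define for \(k\le m+1\)
\[P_k=\Big(G_{k-1}^{-1}+\frac{a_k}nI\Big)^{-1}\text{ on }\mathcal E_{k-1},\qquad P_k=I\text{ otherwise}.\]
This matrix depends only on the first \(k-1\) rows, and \(\|P_k\|\le C.\) On \(\mathcal E_{k-1},\) we have \(P_k=G_{k-1}-\frac{a_k}nP_k^2+O(a_k^2/n^2)\) in operator norm. Put
\[x_k=P_kv_k,\qquad w_k=a_k(v_k^TP_kv_k-1),\qquad\phi_k=\frac{w_k}{1-w_k}\mathbf 1_{|1-w_k|\ge c_0}.\]
Then \(|\phi_k|\le C\min(1,|w_k|)\) and \(|\phi_k-w_k|\le Cw_k^2.\)

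On \(\mathcal E_k,\) the last diagonal entry of \(H_k^{-1}\) is \(\sgn(a_k)/(1-w_k),\) so \(|1-w_k|\ge c_0.\) The Sherman--Morrison formula then gives \(G_k=P_k+\frac{a_k}{1-w_k}x_kx_k^T=P_k+a_k(1+\phi_k)x_kx_k^T.\) Consequently, on \(\mathcal E_k,\)
\begin{equation}\label{flow}
\Big\|G_k-I-\sum_{j\le k}\Delta_j\Big\|\le\frac{C\rho}n,\qquad\text{where }\Delta_j=a_j\Big(x_jx_j^T-\frac1nP_j^2\Big)+a_j\phi_jx_jx_j^T.
\end{equation}
The \(\Delta_j\) are defined on the whole probability space. Set
\[T_k=\sum_{j\le k}\tr\Delta_j,\qquad\eta_k=\frac1n\tr P_k-1,\qquad\omega_k=\frac1n\tr P_k^2,\qquad d_k=a_k(\|x_k\|^2-\omega_k).\]
Both \(\eta_k\) and \(\omega_k\) are bounded. Moreover \(|\eta_k|\le(|T_{k-1}|+C)/n\): this follows from (\ref{flow}) on \(\mathcal E_{k-1},\) and \(\eta_k=0\) elsewhere.

Lemma~\ref{light} provides numbers \(\Lambda_k\ge a_k^2/n\) with \(\sum\Lambda_k\le C\Lambda.\) Applied to the matrices \(P_k^2\) and \(P_k,\) it gives
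\[|\E_kd_k|+\E_kd_k^2\le C\Lambda_k,\qquad|\E_kw_k-a_k\eta_k|+\E_k(w_k-a_k\eta_k)^2\le C\Lambda_k.\]
Hence \(\E_k\phi_k^2\le C(a_k^2\eta_k^2+\Lambda_k)\) and \(|\E_k\phi_k|\le C(|a_k\eta_k|+\Lambda_k).\) As \(\tr\Delta_k=d_k+\phi_kd_k+a_k\omega_k\phi_k,\) we obtain
\[|\E_k\tr\Delta_k|\le C\Big(\frac{a_k^2}n|T_{k-1}|+\Lambda_k\Big),\qquad\E_k(\tr\Delta_k)^2+\E_k\phi_k^2\le C\Big(\frac{a_k^2}{n^2}T_{k-1}^2+\Lambda_k\Big).\]
Split \(T_k\) into the sum of its conditional means and a martingale. By the Cauchy--Schwarz inequality and \(\sum a_j^2/n\le1,\)
\[\E T_k^2\le C(\Lambda^2+\Lambda)+C\sum_{j\le k}\frac{a_j^2}n\E T_{j-1}^2.\]
The discrete Gronwall inequality and \(\Lambda=o(n)\) now yield
\begin{equation}\label{trace}
\max_k\E T_k^2\le C(\Lambda^2+\Lambda),\qquad\sum_k\E\phi_k^2\le C\Lambda.
\end{equation}
With (\ref{flow}) and \(\rho\le\Lambda,\) this proves (\ref{e1}).

\subsection{Stage II: A Martingale with Truncated Entries}

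For an entry \(x\) of \(z\) or of a row in \(\J,\) let \(\tilde x\) be \(x\mathbf 1_{|x|\le\log n},\) centered and scaled to variance one. By \(A2,\) uniformly over the entries, \(|\tilde x|\le2\log n,\) \(\E\tilde x^4\le4\log^2n\) and \(\E(x-\tilde x)^2=o(1).\) Define
\[\tilde\Delta_j=\frac{a_j}nP_j(\tilde z_j\tilde z_j^T-I)P_j,\qquad\Gamma_k=\sum_{j\le k}\tilde\Delta_j.\]
We claim that
\begin{equation}\label{frob}
\max_k\E\big[\|G_k-I-\Gamma_k\|_F^2;\mathcal E_k\big]\le C\Lambda+o(\|a\|^2)=o(\min(\tau^2,n)).
\end{equation}
By (\ref{flow}), it suffices to bound the partial sums of
\[\Delta_j-\tilde\Delta_j=\frac{a_j}nP_j(z_jz_j^T-\tilde z_j\tilde z_j^T)P_j+a_j\phi_jx_jx_j^T=:F_j+F_j'.\]
We again treat the martingale part and the conditional means separately. Summing over the off-diagonal and the diagonal entries of \(z_jz_j^T-\tilde z_j\tilde z_j^T\) gives \(\E\|F_j\|_F^2\le o(a_j^2)+C\Lambda_j.\) Also \(\|F_j'\|_F=|\phi_j||d_j+a_j\omega_j|\le C(|d_j|+|\phi_j|).\) By (\ref{trace}), the martingale part contributes at most \(C\Lambda+o(\|a\|^2).\)

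For the means, Lemma~\ref{light} gives \(\sum\|\E_jF_j\|_F\le C\Lambda/\sqrt n\le C\sqrt\Lambda.\) It also gives \(\E_j(a_jx_j^TAx_j)^2\le C(a_j^2+\Lambda_j)/n\) for symmetric \(A\) with \(\|A\|_F=1.\) Taking the supremum over \(A\) and using the Cauchy--Schwarz inequality twice,
\[\Big(\sum_j\|\E_jF_j'\|_F\Big)^2\le C\Big(\sum_j\frac{a_j^2+\Lambda_j}n\Big)\sum_j\E_j\phi_j^2\le C\sum_j\E_j\phi_j^2.\]
The expectation of the right-hand side is at most \(C\Lambda,\) which proves (\ref{frob}).

If \(A\) is symmetric and does not depend on row \(j,\) the usual variance bound for quadratic forms gives
\begin{equation}\label{var}
\E_j\tr(A\tilde\Delta_j)=0,\qquad\E_j\big(\tr(A\tilde\Delta_j)\big)^2\le\frac{Ca_j^2\log^2n}{n^2}\|A\|_F^2.
\end{equation}
Taking \(A=e_ie_i^T\) shows that \(\sum_i\E(\Gamma_m)_{ii}^2\le C\log^2n.\) With (\ref{frob}), this is the first half of (\ref{e2}).

Taking \(A=I\) shows that \(\|P_j\tilde z_j\|^2/n-\omega_j\to0\) in \(L^2,\) uniformly in \(j.\) Since \(\|P_j^2/n\|_F\le Cn^{-1/2},\) it follows that \(\E\big|\|\tilde\Delta_j\|_F^2-a_j^2\omega_j^2\big|=o(a_j^2).\) In particular, \(\E\|\Gamma_k\|_F^2\le C\|a\|^2.\) In the expansion
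\[\|\Gamma_k\|_F^2=\sum_{j\le k}\|\tilde\Delta_j\|_F^2+2\sum_{j\le k}\tr(\Gamma_{j-1}\tilde\Delta_j),\]
the last sum has second moment \(O(\log^2n),\) by (\ref{var}). Now \(\omega_k=1+2\eta_k+\frac1n\|P_k-I\|_F^2,\) and \(\|P_k-G_{k-1}\|\le C/n\) on \(\mathcal E_{k-1}.\) Using (\ref{trace}), (\ref{frob}), \(\P(\mathcal E_m)\to1\) and the boundedness of the \(\omega_j,\) we conclude that
\[\max_{k\le m+1}\E\Big|\omega_k-1-\sum_{j<k}\frac{a_j^2}n\omega_j^2\Big|\to0.\]
The numbers \(\bar\omega_k=1/(1-\rho_{k-1})\le1/\epsilon_0\) satisfy \(\bar\omega_{j+1}-\bar\omega_j=\frac{a_j^2}n\bar\omega_j\bar\omega_{j+1},\) and so
\begin{equation}\label{riccati}
\bar\omega_k=1+\sum_{j<k}\frac{a_j^2}n\bar\omega_j^2+O(1/n).
\end{equation}
Subtracting and applying Gronwall's inequality gives
\begin{equation}\label{omega}
\max_{k\le m+1}\E|\omega_k-\bar\omega_k|\to0.
\end{equation}
The case \(k=m+1\) is the second half of (\ref{e2}).

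\subsection{Stage III: The Chi-Square Terms}

By (\ref{frob}) and the last bound in (\ref{forms}), replacing \(G\) by \(\Gamma_m\) changes \(Q\) by \(o_p(\tau).\) The variables \(z_{\nu i}z_{\nu j}-\tilde z_{\nu i}\tilde z_{\nu j},\) \(i<j,\) are orthogonal with second moments \(o(1).\) So replacing \(z\) by \(\tilde z\) then costs \(o(\E\|\Gamma_m\|_F^2)=o(\tau^2)\) in mean square. Finally, (\ref{var}) with \(A=\diag(\tilde z_{\nu i}^2)\) shows that \(\sum_i(\Gamma_m)_{ii}\tilde z_{\nu i}^2\) has second moment at most \(C\|a\|^2\log^6n/n.\) Therefore
\[Q=\tilde z^T\Gamma_m\tilde z+o_p(\tau)=\sum_{k\le m}a_k\big((\tilde z_k^Tu_k)^2-\|u_k\|^2\big)+o_p(\tau),\qquad u_k=\frac{P_k\tilde z}{\sqrt n}.\]

The vector \(u_k\) depends only on \(z\) and the first \(k-1\) rows, and \(\|u_k\|\le C\log n.\) Since \(P_k\) is independent of \(z,\) we have \(\E u_{ki}^4\le C\log^2n/n^2\) and \(\E(\|u_k\|^2-\omega_k)^2\le C\log^2n/n.\) Together with (\ref{omega}), this gives, uniformly in \(k,\)
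\begin{equation}\label{deloc}
\E\sum_i|u_{ki}|^3\le\frac{C\log^{3/2}n}{\sqrt n},\qquad\E\big|\|u_k\|^4-\bar\omega_k^2\big|\to0.
\end{equation}

Put \(t_k=ta_k/\tau,\) so that \(\sum t_k^2\le t^2,\) and let \(\varphi_k(x)=\exp(\mathrm it_k(x^2-\|u_k\|^2)).\) Then \(|\varphi_k'''(x)|\le Ct_k^2(1+|x|^3).\) Following Lindeberg, replace the entries of \(\tilde z_k\) by standard normal variables one at a time. The first two moments match, and every intermediate sum has third absolute moment at most \((\log n)^C.\) Taylor's formula thus gives
\[\big|\E_k\varphi_k(\tilde z_k^Tu_k)-\psi(t_k\|u_k\|^2)\big|\le t_k^2(\log n)^C\sum_i|u_{ki}|^3.\]
By (\ref{deloc}) and (\ref{psi}), \(\E|\E_k\varphi_k(\tilde z_k^Tu_k)-\psi(t_k\bar\omega_k)|=o(t_k^2)\) uniformly in \(k.\) The numbers \(\psi(t_k\bar\omega_k)\) are deterministic, and all factors below have modulus at most one. Integrating out the rows from the last to the first, we get
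\[\E\Big|\E\Big[\prod_k\varphi_k(\tilde z_k^Tu_k)\,\Big|\,z\Big]-\prod_k\psi(t_k\bar\omega_k)\Big|\le\sum_ko(t_k^2)=o(1).\]

It remains to replace \(\bar\omega_k\) by \((1-\rho_m)^{-1/2}\) in the last product. Passing to a subsequence, assume \(\rho_m\) converges. If its limit is zero, use (\ref{psi}). Otherwise \(\tau\ge c\sqrt n,\) so \(\max|t_k|\to0.\) In that case use \(\log\psi(x)=-x^2+O(|x|^3)\) and
\[\sum_ka_k^2\bar\omega_k^2=n(\bar\omega_{m+1}-1)+O(1)=\frac1{1-\rho_m}\sum_ka_k^2+O(1),\]
which follows from (\ref{riccati}). This proves (\ref{e3}) and completes the proof of Theorem~\ref{t1}.

\subsection{Proof of Theorem~\ref{t2}}

By Theorem~\ref{t1}, it suffices to consider \(W_n/\tau.\) Its two independent parts are bounded in \(L^1,\) so we may pass to subsequences on which both converge.

The first part is a row sum of an i.i.d. array. The array is infinitesimal, since (\ref{MZ}) gives \(s\ge c\sqrt n\,\E|\zeta_1|.\) Its limit is therefore infinitely divisible, and is normal exactly when \(n\P(|\zeta_1|>t\tau)\to0\) for all \(t>0\) (see~\cite{gk}).

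The second part is infinitely divisible, has bounded moments of every order, and has fourth cumulant \(48(1-\rho)^2\sum a_k^4/\tau^4.\) If its limit is normal, this cumulant tends to zero, and so \(\max|a_k|/\tau\to0.\) The converse is Lyapunov's CLT. By Cramér's decomposition theorem, the sum of the two limits is normal exactly when both are.

For the last claim, write \(X\) as a sum of \(n\) i.i.d. centered variables. Truncate them at a level \(x_n\) so high that, after recentering, their sum is within \(o(1)\) of \(X\) in \(L^1.\) Let \(X_n'\) be one of the new summands, and put \(z_{11}=\pm\sqrt{1+X_n'/(2x_n)}\) with an independent fair sign. Then \(|z_{11}|\le\sqrt2,\) so (\ref{T}) and (\ref{U}) hold. Take \(N=n,\) \(\nu=1,\) \(l_2=\dots=l_N=1,\) and \(l_1\) so large that \((1+x_n)\|a\|\to0.\) Then \(2x_n\tau\to\E|X|\) and \(2x_nW_n\Rightarrow X.\)

\section{Normal and Non-Normal Limits}\label{s6}

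We use the classical theory of domains of attraction~\cite{gk,il}. In particular, let \(\xi\) have a fixed law with \(b_n^{-1}\sum\zeta_i\Rightarrow\mathcal S_\alpha,\) \(1<\alpha\le2.\) Then \(b_n=n^{1/\alpha+o(1)},\) all moments of \(\xi\) of order below \(\alpha\) are finite, and \(s/b_n\to\E|\mathcal S_\alpha|.\) Moreover \(b_n/\sqrt n\to\infty\) if \(\E\xi^2=\infty,\) and the tail of \(\xi\) is regularly varying if \(\alpha<2.\)

\subsection{Proof of Theorem~\ref{t3}}

\((a)\) By Markov's inequality, \(\Pi_n(t)\le\gamma t^{-2}\E[\xi^2;\xi>tn]\to0.\) Lindeberg's CLT applies to \(\sum\zeta_i/\sqrt n,\) so \(s\asymp\tau\asymp\sqrt n.\) Also \(n\E[\xi;\xi>tn]\le\E\xi^2/t,\) so (\ref{U}) holds. The variance of \(W_n/\sqrt n\) is \((1-\rho)^2(\E\xi^2-1)+2\rho(1-\rho),\) which is bounded away from zero and infinity. Lindeberg's CLT for \(W_n\) and Theorem~\ref{t1} give the claim.

\((b)\) Here \(\xi=1,\) so (\ref{T}) and (\ref{U}) hold, \(\tau=\|a\|,\) and the first sum in (\ref{W}) vanishes.

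\((c)\) We have \(\tau\asymp b_n\) and \(\|a\|\le\sqrt n=o(b_n),\) so the second sum in (\ref{W}) is negligible. Also \(n\E[\xi;\xi>tn]\le n^{2-\alpha+o(1)}=o(b_n),\) because \(2-\alpha<1/\alpha.\) Thus (\ref{U}) holds, and Theorem~\ref{t1} gives the convergence under (\ref{T}). Conversely, the convergence implies \(\hat l_\nu-\theta\xrightarrow{p}0,\) so \(\Pi_n(L)\to0\) by Proposition~\ref{p2}. If \(\alpha<2,\) regular variation gives \(\Pi_n(t)=O(\Pi_n(L))\) for each fixed \(t,\) and (\ref{T}) follows.

\subsection{Proof of Theorem~\ref{t4}}

Choose \(b_n\) with \(b_n^{-1}\sum\zeta_i\Rightarrow N(0,1).\) Then \(\tau\asymp b_n\ge c\sqrt n,\) and Theorem~\ref{t3} gives \(n(\hat l_\nu-\theta)/b_n\Rightarrow N(0,1).\) Let \(\hat R=(\hat l_\nu I-B)^{-1}.\) Take the logarithmic derivative of (\ref{secular}), remove the pole at \(\hat l_\nu,\) and use (\ref{R}):
\[n\hat m=\tr\hat R+\frac{h''(\hat l_\nu)}{2h'(\hat l_\nu)}=\tr R-(\hat l_\nu-\theta)\tr R^2+O_p(1+\tau^2/n)=n-n(\hat l_\nu-\theta)+o_p(\tau).\]
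Since \(\|\hat z\|^2=n,\) we have \(\sum(\hat z_i^2-1)^2=\|\hat z\|_4^4-n.\) It remains to show that this is \(b_n^2(1+o_p(1)).\) Raikov's theorem~\cite{gk} gives \(b_n^{-2}\sum\zeta_i^2\xrightarrow{p}1,\) and so \(\|z\|_4^4-n=b_n^2(1+o_p(1)).\) The vector \(\hat z\) is an eigenvector of \(B+v_\nu v_\nu^T\) for \(\hat l_\nu.\) Hence it equals \(\pm\sqrt n\hat Rz/\|\hat Rz\|,\) where \(\|\hat Rz\|^2/n=-h'(\hat l_\nu)\xrightarrow{p}1.\) It therefore suffices to prove \(\|\hat Rz-z\|_4=o_p(\sqrt\tau).\)

First, \(\|(\hat R-R)z\|=O_p(\tau/\sqrt n)=o_p(\sqrt\tau).\) Next, \(A=R-I\) is independent of \(z,\) with \(\|A\|=O_p(1)\) and, by (\ref{R}), \(\|A\|_F^2=o_p(n).\) Let \(z'\) have entries \(z_{\nu i}\mathbf 1_{z_{\nu i}^2\le\tau}.\) Normal convergence implies \(\P(z'\ne z)\to0.\) By Lemma~\ref{scale}\((a),\) the entries of \(z'\) have fourth moment \(O(\tau^2/n),\) and \(\|\E z'\|\le Cs/\sqrt{n\tau}=o(1).\) Hence
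\[\E\big[\|A(z'-\E z')\|_4^4\,\big|\,A\big]\le\frac{C\tau^2}n\sum_i\|Ae_i\|^4\le\frac{C\tau^2}n\|A\|^2\|A\|_F^2=o_p(\tau^2),\]
which gives \(\|Az\|_4=o_p(\sqrt\tau).\)

\subsection{Proof of Theorem~\ref{t5}}

If \(\xi=1,\) all limits of \(W_n/\tau\) have variance at least \(2\epsilon_0.\) The claim then follows from Theorems~\ref{t2} and~\ref{t3}\((b)\) and the convergence of types theorem. In case \((i),\) normality follows from parts \((a)\) and \((c)\) of Theorem~\ref{t3}.

Suppose now that (\ref{dan}) fails, and write \(\bar F(y)=\P(\xi\ge y)>0.\) There are \(y_j\to\infty\) with \(\E\min(\xi,y_j)^2\le Cy_j^2\bar F(y_j).\) We use a Pólya peak argument. Fix \(q\in(1,r).\) The function \(y^q\bar F(y)\) is upper semicontinuous and tends to zero, so it attains its maximum over \([y_j,\infty)\) at some \(x_j.\) Thus \(\bar F(y)\le(x_j/y)^q\bar F(x_j)\) for all \(y\ge y_j.\) Integrating this bound gives
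\[\E\min(\xi,x_j)^2\le Cx_j^2\bar F(x_j),\qquad\E[\xi;\xi>ux_j]\le Cu^{1-q}x_j\bar F(x_j)\quad(u\ge1).\]

Take \(n=n_j=\lceil1/\bar F(x_j)\rceil.\) The first bound gives \(\|a\|\le\sqrt n\le Cx_j.\) Splitting \(\xi\) at \(x_j\) and using both bounds gives \(s\le Cx_j.\) With probability at least \(1-e^{-1},\) some \(z_{\nu i}^2\) is at least \(x_j,\) so (\ref{MZ}) gives \(s\ge cx_j.\) Hence \(\tau\asymp x_j.\) As \(n/x_j\to\infty,\) the second bound yields (\ref{U}) along \((n_j).\)

On the other hand, \(n\P(|\xi-1|>x_j/2)\ge1.\) By Theorem~\ref{t2}, \(\frac n\tau(\hat l_\nu-\theta)\) has a subsequential limit that is neither normal nor a point mass. By convergence of types, no affine normalization of \(\hat l_\nu\) converges to \(N(0,1).\)

\section{Auxiliary Lemmas}\label{s7}

Lemma~\ref{scale} compares truncated moments with \(s.\) Bounds of this kind go back to Klass~\cite{klass}. Lemma~\ref{light} records the effect of conditioning a row to be light. For \(k\ne\nu,\) put
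\[\delta_k=\E[\xi;|a_k|\xi>\epsilon n],\qquad\kappa_k=1+\E[\xi^2;|a_k|\xi\le\epsilon n],\qquad\Lambda_k=|a_k|\delta_k+\frac{a_k^2\kappa_k}n.\]

\begin{lemma}\label{scale}
Suppose \(A1\)--\(A4\) hold.

\((a)\) \(s\le Cn^{1/r}.\) For \(x\ge\max(s,2),\) we have \(\E\min(\xi^2,x\xi)\le4+Cxs/n\) and \(\E[\xi;\xi>x]\le Cs/n.\)

\((b)\) \(\E|\sum_iw_i\zeta_i|\le Cs\|w\|/\sqrt n\) for every \(w\in\R^n.\)

\((c)\) \(\Lambda=o(\min(\tau^2,n)),\) and \(\Lambda=o(\tau)\) under (\ref{U}).
\end{lemma}

\begin{lemma}\label{light}
Suppose \(A1\)--\(A4\) hold. Then \(\sum_k\Lambda_k\le C\Lambda,\) the expected number of heavy entries is at most \(C\Lambda,\) and \(\P(k\in\I)\le Cn^{1-r}.\) If \(x\in\R^n\) has i.i.d. entries with the light law of row \(k,\) then for large \(n\) and every symmetric \(A,\)
\[\|\E xx^T-I\|\le C\delta_k,\qquad\operatorname{Var}(x^TAx)\le C\kappa_k\|A\|_F^2.\]
\end{lemma}

\subsection{Proof of Lemma~\ref{scale}}

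Let \(V=(\sum\zeta_i^2)^{1/2},\) so that \(\E V\asymp s\) by (\ref{MZ}). If \(s=0,\) then \(\xi=1\) and parts \((a),(b)\) are trivial, so in those parts we assume \(s>0.\)

\((a)\) We have \(\E V\le(n\E|\zeta_1|^r)^{1/r}\le Cn^{1/r}.\) Since \(V\le|\zeta_1|+(\sum_{i>1}\zeta_i^2)^{1/2},\) Jensen's inequality given \(\zeta_1\) shows, with \(0/0=0,\) that
\[\E V=n\,\E\frac{\zeta_1^2}V\ge n\,\E\frac{\zeta_1^2}{|\zeta_1|+\E V}.\]
For \(x\ge s,\) we have \(\min(\zeta_1^2,x|\zeta_1|)\le Cx\zeta_1^2/(|\zeta_1|+\E V).\) Hence \(\E\min(\zeta_1^2,x|\zeta_1|)\le Cxs/n.\) Both claims follow, because \(\xi\le2|\xi-1|\) when \(\xi\ge2.\)

\((b)\) Let \(\pi\) be an independent uniform permutation. By (\ref{MZ}), exchangeability, and Jensen's inequality over \(\pi,\)
\[\E\Big|\sum_iw_i\zeta_i\Big|\le C\,\E\Big(\sum_iw_{\pi(i)}^2\zeta_i^2\Big)^{1/2}\le\frac{C\|w\|}{\sqrt n}\E V.\]

\((c)\) Fix \(t>0\) and split the expectations in \(\Lambda\) at \(\xi=tn.\) For large \(n,\) part \((a)\) and \(\sum|a_k|\le n\sqrt{\gamma\rho}\) give
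\[\Lambda\le5\rho+Ct\rho s+\sqrt{\gamma\rho}\,n\E[\xi;\xi>tn].\]
Note that \(\sqrt\rho\le\min(1,\tau/\sqrt n).\) Taking \(t=1\) gives \(\Lambda\le C\tau\sqrt\rho\le C\min(\tau,\tau^2/\sqrt n),\) which proves the first claim. Under (\ref{U}), we get \(\limsup\Lambda/\tau\le Ct\) for every \(t>0,\) which proves the second.

\subsection{Proof of Lemma~\ref{light}}

The definitions give \(\sum\Lambda_k\le\Lambda/\epsilon.\) The probability \(\pi_k\) that \(z_{k1}\) is heavy is at most \(|a_k|\delta_k/(\epsilon n),\) and also at most \(Cn^{-r}.\) This proves the claims about heavy entries.

The light law has second moment \((1-\delta_k)/(1-\pi_k)\) and fourth moment at most \(2\kappa_k.\) By the Cauchy--Schwarz inequality, its mean \(\mu\) satisfies \(\mu^2\le C\delta_k\pi_k\le C\delta_k/n.\) This gives the bound on \(\E xx^T.\) Finally, write \(x=\bar x+\E x.\) The form \(\bar x^TA\bar x\) has variance at most \(C\kappa_k\|A\|_F^2,\) and the cross term \(2\bar x^TA\,\E x\) has variance at most \(Cn\mu^2\|A\|^2\le C\|A\|_F^2.\)

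\appendix
\section{Quoted Inequalities}

\textit{Marcinkiewicz--Zygmund Inequality.} For independent integrable centered variables \(X_i,\) and universal constants \(c,C>0,\)
\begin{equation}\label{MZ}\tag{MZ}
c\,\E\Big(\sum X_i^2\Big)^{1/2}\le\E\Big|\sum X_i\Big|\le C\,\E\Big(\sum X_i^2\Big)^{1/2}.
\end{equation}

\noindent\textit{Sharp Matrix Concentration} (Brailovskaya and van Handel~\cite{bvh}, Section 2.3.2). We need the following special case. Let \(A_0,A_1,\dots,A_m\) be real symmetric \(d\times d\) matrices, \(d\ge2,\) with \(A_1,\dots,A_m\) orthogonal in the Frobenius inner product. Let \(\chi_1,\dots,\chi_m\) be independent bounded variables with mean zero and variance one. Put
\[\sigma^2=\Big\|\sum_{j\ge1}A_j^2\Big\|,\qquad v=\max_{j\ge1}\|A_j\|_F,\qquad b=\max_{j\ge1}\|\chi_j\|_\infty\|A_j\|.\]
Let \(\ell_j\) be the creation operators on the full Fock space over \(\mathbb C^m.\) They satisfy \(\ell_i^*\ell_j=\delta_{ij},\) and the operators \(\ell_j+\ell_j^*\) form a free semicircular family. Then for \(t\ge0,\) with probability at least \(1-2de^{-t},\) every eigenvalue of \(A_0+\sum\chi_jA_j\) is within
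\begin{equation}\label{BH}\tag{BH}
C\big(\sqrt{v\sigma}(\log d)^{3/4}+v\sqrt t+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big)
\end{equation}
of the spectrum of \(A_0\otimes1+\sum A_j\otimes(\ell_j+\ell_j^*),\) where \(C\) is universal.

\begin{thebibliography}{99}
\small
\bibitem{anderson} T. W. Anderson. Asymptotic theory for principal component analysis. \textit{Ann. Math. Statist.} 34 (1963).
\bibitem{abp} A. Auffinger, G. Ben Arous, S. Péché. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. \textit{Ann. Inst. H. Poincaré Probab. Statist.} 45 (2009).
\bibitem{baiding} Z. Bai, X. Ding. Estimation of spiked eigenvalues in spiked models. \textit{Random Matrices Theory Appl.} 1 (2012).
\bibitem{baiyao} Z. Bai, J. Yao. Central limit theorems for eigenvalues in a spiked population model. \textit{Ann. Inst. H. Poincaré Probab. Statist.} 44 (2008).
\bibitem{bbp} J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Ann. Probab.} 33 (2005).
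\bibitem{bs} J. Baik, J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \textit{J. Multivariate Anal.} 97 (2006).
\bibitem{bbvh} A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. \textit{Invent. Math.} 234 (2023).
\bibitem{bss} J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. \textit{SIAM J. Comput.} 41 (2012).
\bibitem{bvh} T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. \textit{Geom. Funct. Anal.} 34 (2024); arXiv:2201.05142.
\bibitem{cai} T. T. Cai, X. Han, G. Pan. Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \textit{Ann. Statist.} 48 (2020).
\bibitem{ct} D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \textit{Probab. Theory Related Fields} 170 (2018).
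\bibitem{diaconu} S. Diaconu. On the eigenstructure of covariance matrices with divergent spikes. \textit{Bernoulli} 29 (2023); arXiv:2112.07591.
\bibitem{diaconu2} S. Diaconu. Finite rank perturbations of heavy-tailed Wigner matrices. arXiv:2208.02756.
\bibitem{dinh} T. H. Dinh, C. T. Le, M. T. Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
\bibitem{gk} B. V. Gnedenko, A. N. Kolmogorov. \textit{Limit Distributions for Sums of Independent Random Variables.} Addison-Wesley, 1954.
\bibitem{hm} J. Heiny, T. Mikosch. Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case. arXiv:1608.06977.
\bibitem{hu} J. Hu, J. Zhang, J. Guo, J. Zhu. Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.
\bibitem{il} I. A. Ibragimov, Yu. V. Linnik. \textit{Independent and Stationary Sequences of Random Variables.} Wolters-Noordhoff, 1971.
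\bibitem{janssen} A. Jan{\ss}en, T. Mikosch, M. Rezapour, X. Xie. The eigenvalues of the sample covariance matrix of a multivariate heavy-tailed stochastic volatility model. arXiv:1605.02563.
\bibitem{jiangbai} D. Jiang, Z. Bai. Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. \textit{Bernoulli} 27 (2021).
\bibitem{jw} M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.
\bibitem{johnstone} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \textit{Ann. Statist.} 29 (2001).
\bibitem{klass} M. J. Klass. Precision bounds for the relative error in the approximation of \(E|S_n|\) and extensions. \textit{Ann. Probab.} 8 (1980).
\bibitem{lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \textit{Amer. J. Math.} 121 (1999).
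\bibitem{paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \textit{Statist. Sinica} 17 (2007).
\bibitem{sw} P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. \textit{Electron. Commun. Probab.} 24 (2019).
\bibitem{sv} N. Srivastava, R. Vershynin. Covariance estimation for distributions with \(2+\varepsilon\) moments. \textit{Ann. Probab.} 41 (2013).
\bibitem{wangfan} W. Wang, J. Fan. Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \textit{Ann. Statist.} 45 (2017).
\bibitem{zhang} Z. Zhang, S. Zheng, G. Pan, P. Zhong. Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. \textit{Ann. Statist.} 50 (2022).
\end{thebibliography}

\end{document}
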